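\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CM}{\mathcal{CM}}
\newcommand{\dd}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Monotonicity of Absolute Moment Ratios]{Monotonicity of Absolute Moment Ratios\\ for Skewed Variance-Gamma and Related Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The shape of a symmetric variance-gamma distribution can be read off from the ratio of its mean absolute deviation to its standard deviation, because this ratio is monotone in the shape. We ask whether such monotonicity survives skewness, and we prove that it does, for moments of every positive order and for a large class of distributions. If $L$ is a centered L\'evy process with completely monotone jumps and finite moment of order $p$, then $\|L_t\|_p/\sqrt t$ strictly increases in $t$ for $0<p<2$ and strictly decreases for $p>2$. The conclusion can fail for every $p\in(-1,0)$, and it fails for the Poisson process whenever $0<p<3$, $p\ne2$. As an application, we show that the mean, variance, skewness and absolute central moment of order $p$ determine a variance-gamma distribution if and only if $p\le1$ or $p\ge3$.

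\vspace{3mm}

\noindent{\bf Keywords:} Variance-gamma distribution; absolute moments; completely monotone jumps; central limit theorem; method of moments
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Variance-gamma distributions and absolute moment ratios}

The {\it variance-gamma} (VG), or {\it generalized asymmetric Laplace}, distribution with parameters $a,b>0$ and $c,m\in\R$ is defined by
\begin{equation}\label{eq:VG}
\E[e^{i\xi X}]=e^{im\xi}\left[1+ic\xi+b\xi^2/2\right]^{-a}.
\end{equation}
It is widely used for financial returns; see \cite{MS} and the survey \cite{Survey}. The shape parameter $a$ plays the role of time: $X-m$ is the value at time $a$ of a L\'evy process, the Laplace motion. For $p>0$, define the {\it absolute moment ratio}
\begin{equation}\label{eq:ratio}
R_p:=\frac{\E|X-\E X|^p}{V^{p/2}},\qquad V:=\mathrm{Var}(X).
\end{equation}
Thus $R_4$ is the kurtosis, and $R_1$ is the ratio on which Geary \cite{Geary} based his test of normality.

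Fischer, Gaunt and Sarantsev \cite{FGS} estimate $a$ in the symmetric case $c=0$ by matching $R_1$ in place of $R_4$. Their {\it modified method of moments} is well defined because
$$
R_1=\sqrt{\frac2\pi}\,\frac{\Gamma(a+1/2)}{\sqrt a\,\Gamma(a)}
$$
strictly increases from $0$ to the Gaussian value $\sqrt{2/\pi}$. In \cite[Section 3.1]{FGS} this is treated as a property of the gamma function. Since $a$ is time, it also says that the first absolute moment converges {\it monotonically} in the central limit theorem for the symmetric Laplace motion. This suggests our question: Does the monotonicity depend on the symmetry, on the exponent $p=1$, or on the VG family at all?

\subsection{Formulas for absolute moments}

For $c\ne0$, explicit formulas are of little help. The absolute moments of skewed VG distributions have been evaluated by Gaunt \cite{Gaunt}, Yin \cite{Yin}, and Gaunt and Sutcliffe \cite{GS}, in terms of infinite series and functions of hypergeometric type. Monotonicity in $a$ is not visible from these expressions. Indeed, the lack of manageable formulas is the obstacle named in \cite[Section 4]{FGS} to extending the method to $c\neq0$.

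\subsection{Moment comparison}

For symmetric distributions, a good deal is known. Eskenazis, Nayar and Tkocz \cite[Theorem 3 and Corollary 24]{ENT} proved that the absolute moments of normalized sums of i.i.d.\ Gaussian scale mixtures are monotone in the number of summands; see Malliaris \cite{Malliaris} for extensions under convexity assumptions on the Fourier transform. Klebanov, Kakosyan and Volchenkova \cite[Theorem 3.1]{KKV} showed that for $0<p<2$ the Gaussian maximizes $R_p$ among symmetric infinitely divisible distributions.

Without symmetry, the closest results compare a distribution with the Gaussian limit. Brazitikos, Tang and Tkocz \cite[Theorem 1 and Section 4.1]{BTT} proved that, for $p\ge2$, the $p$th absolute moment of a weighted sum of independent exponential or gamma variables is at least that of a centered Gaussian with the same variance. Galatan \cite[Theorem 1.2]{Galatan} proved that on each Wiener chaos the Gaussian value of $R_p$ is an upper bound for $1\le p<2$ and a lower bound for $p>2$. Neither result compares two finite times. In general, asymmetry can have surprising effects: Lara Benitez \cite{Lara} constructed an asymmetric distribution whose partial sums $S_n$ satisfy $\E|S_n|=\sqrt{2n/\pi}$ for all $n$, which is impossible for a symmetric non-Gaussian distribution.

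\subsection{Our contributions}

We show that a single property of the Laplace motion is enough: Its L\'evy density is completely monotone on each half-line. Our main result, Theorem~\ref{thm:main}, states that for every centered L\'evy process $L$ with this property,
$$
t\mapsto\frac{\E|L_t|^p}{t^{p/2}}\quad\mbox{strictly increases for } 0<p<2\mbox{ and strictly decreases for } p>2,
$$
provided the moment is finite. No symmetry is assumed. For $p<2$ the drift may be arbitrary, and for $p>2$ the starting point may be arbitrary. We know of no earlier result of this kind covering the skewed VG distributions. Letting $t\to\infty$, we recover the inequality of \cite{BTT} and the second chaos case of the moment inequalities of \cite{Galatan}, for a much larger class of distributions.

We then show that neither negative exponents nor general L\'evy processes can be allowed (Theorem~\ref{thm:sharp}). Finally, we determine exactly which exponents $p$ can replace the kurtosis in the method of moments for the four-parameter VG family (Theorem~\ref{thm:VG}). They are $p\in(0,1]\cup[3,\infty)$, so the choice $p=1$ made in \cite{FGS} lies on the boundary.

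\subsection{Organization of this article}

Section~\ref{sec2} contains the monotonicity results and the counterexamples. Section~\ref{sec3} applies them to the VG family. Section~\ref{sec4} lists some open questions. All proofs are in Appendix~\ref{appendix}.

\section{Monotonicity in the Shape Parameter}\label{sec2}

We write $\|Y\|_p:=(\E|Y|^p)^{1/p}$ for $p\ne0$, and $\|Y\|_0:=\exp(\E\ln|Y|)$. Throughout, $Z$ is a standard normal and $\mathcal E$ a standard exponential random variable, independent of everything else.

\begin{defn}
A L\'evy process $L$ belongs to the class $\CM$ if $\E|L_1|<\infty$, and its L\'evy measure is nonzero and has a density $\nu$ such that $\nu(z)$ and $\nu(-z)$ are completely monotone functions of $z>0$. The drift and the Gaussian component are arbitrary.
\end{defn}

Processes with completely monotone jumps were introduced by Rogers \cite{Rogers} and studied in depth by Kwa\'snicki \cite{Kw}. By Bernstein's theorem, their L\'evy densities are mixtures of exponentials, which we normalize as
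$$
\nu(z)=\int_{\{y:\,yz>0\}}|y|^{-3}e^{-z/y}\,\mu(\dd y).
$$
Let $2\mu(\{0\})$ be the variance of the Gaussian component of $L_1$, and let $\gamma:=\E L_1$. The L\'evy--Khintchine formula then reads $\E[e^{i\xi L_t}]=e^{-tf(\xi)}$, where
\begin{equation}\label{eq:f}
f(\xi)=-i\gamma\xi+\int_\R\frac{\xi^2}{1-iy\xi}\,\mu(\dd y),\qquad \int_\R\frac{\mu(\dd y)}{1+|y|}<\infty,\qquad \mu(\R\setminus\{0\})>0.
\end{equation}
The cumulant of $L_1$ of order $n\ge2$, if it exists, is $\kappa_n=n!\int y^{n-2}\mu(\dd y)$.

\begin{exm}\label{exm:VG}
Define $\alpha,\beta>0$ by $\beta-\alpha=c$ and $\alpha\beta=b/2$. The bracket in \eqref{eq:VG} factors as $(1-i\alpha\xi)(1+i\beta\xi)$. Hence
\begin{equation}\label{eq:VGmu}
X=_d m+\alpha G_1-\beta G_2,\qquad \mu(\dd y)=a|y|\,\mathbf 1_{[-\beta,\alpha]}(y)\,\dd y,
\end{equation}
with independent $G_1,G_2\sim\Gamma(a,1)$. The class $\CM$ also contains the normal inverse Gaussian, Meixner and CGMY processes, jump diffusions with double exponential jumps, and the processes generated by weighted sums of independent gamma variables.
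\end{exm}

\subsection{Main idea}

If $L$ is symmetric, then $f(\xi)/\xi^2=\int(1+y^2\xi^2)^{-1}\mu(\dd y)$ decreases in $\xi>0$. So the characteristic function of $L_t/\sqrt t$ decreases in $t$ at every frequency, and one only has to integrate. With skewness, its real part moves in different directions at different frequencies; see \eqref{eq:edgeworth-cf} below.

We therefore move the integral to the curve in the complex plane on which the exponent is real. This curve is the {\it spine} of Kwa\'snicki \cite[Section 4]{Kw}, who used it in fluctuation theory. The existence and monotonicity statements in Lemma~\ref{lem:spine} are a simple case of his results; we include a proof, since we need its estimates.

Points of the half-plane $\mathbb H:=\{\Re\xi>0\}$ are written $\xi=re^{i\theta}$ with $|\theta|<\pi/2$. For $y\in\R$, we put
$$
w:=1-iy\xi,\qquad q:=|w|^2=1+2yr\sin\theta+y^2r^2.
$$
Call a holomorphic function $P$ on $\mathbb H$ {\it admissible} if, for some constant $C$,
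\begin{equation}\label{eq:growth}
|P(\xi)|\le\frac{Cr(1+r)}{\cos\theta},\qquad |P'(\xi)|\le\frac{C(1+r)}{\cos^2\theta}.
\end{equation}
Fix $L\in\CM$, $\lambda>0$ and $x\in\R$, and let $F(\xi):=f(\xi)+(\lambda-ix)\xi$.

\begin{lemma}\label{lem:spine}
Formula \eqref{eq:f} defines an admissible function on $\mathbb H$. For each $r>0$, there is a unique point $\zeta(r)\in\mathbb H$ of modulus $r$ at which $F$ is real. The function $u(r):=F(\zeta(r))$ is smooth, with $u'>0$, and for every admissible $P$,
\begin{equation}\label{eq:contour}
\int_0^\infty P'(\xi)e^{-F(\xi)}\,\dd\xi=\int_0^\infty P(\zeta(r))\,e^{-u(r)}u'(r)\,\dd r.
\end{equation}
\end{lemma}

We apply this to a logarithmic moment, and pass to powers only afterwards. The reason is the following identity, in which every term on the right is nonnegative.

\begin{lemma}\label{lem:identity}
The function
\begin{equation}\label{eq:P}
P(\xi):=2\int_0^\xi\frac{f(z)}z\,\dd z-f(\xi)+\Big(ix+\frac{x^2}\lambda\Big)\xi
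\end{equation}
is admissible, and everywhere in $\mathbb H$,
\begin{equation}\label{eq:identity}
\Re P+\tan\theta\cdot\Im F=\frac{r\cos\theta}{\lambda}(\lambda\tan\theta-x)^2+2\mu(\{0\})r^2\sin^2\theta+\int_{y\ne0}\Big(\ln q+\frac1q-1\Big)\frac{\mu(\dd y)}{y^2}.
\end{equation}
\end{lemma}

On the spine, $\Im F=0$, and so $\Re P\ge0$. This gives the basic monotonicity statement.

\begin{thm}\label{thm:log}
For $L\in\CM$, $\lambda>0$ and $x\in\R$, the function
$$
t\mapsto\E\ln\Big(1+\frac{(x+L_t)^2}{\lambda^2t}\Big)-\frac{x^2}{\lambda^2t}
$$
has a strictly positive derivative on $(0,\infty)$.
\end{thm}

\subsection{Absolute moments}

Integration over $\lambda$ yields the moments of order $p<4$. For higher moments we use induction from $p-2$ to $p$, a device familiar from Khintchine inequalities \cite{Haagerup,BTT}. The induction step shifts the starting point, which is why Theorem~\ref{thm:log} is needed for all $x$. It rests on the following form of Dynkin's formula.

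\begin{lemma}\label{lem:dynkin}
Let $p>2$ and $L\in\CM$, with $\E L_1=0$ and $\E|L_1|^p<\infty$. Then
$$
\E|x+L_t|^p=|x|^p+p(p-1)\int_0^t\!\int_\R\E|x+y\mathcal E+L_s|^{p-2}\,\mu(\dd y)\,\dd s.
$$
\end{lemma}

Here is our main result.

\begin{thm}\label{thm:main}
Let $L\in\CM$ and $\E|L_1|^p<\infty$.
\begin{enumerate}
\item[(a)] If $0<p<2$, then $\|L_t\|_p/\sqrt t$ is strictly increasing in $t>0$. If $p=0$, it is nondecreasing.
\item[(b)] If $p>2$ and $\E L_1=0$, then $\|x+L_t\|_p/\sqrt t$ is strictly decreasing in $t>0$, for every $x\in\R$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:range}
Let $L\in\CM$, $p>0$, $p\ne2$, and $\E|L_1|^{\max(p,2)}<\infty$. Let $R_p(t)$ be the ratio \eqref{eq:ratio} for $X=L_t$.
\begin{enumerate}
\item[(a)] As $t\to\infty$, $R_p(t)$ strictly increases to $\E|Z|^p$ if $p<2$, and strictly decreases to $\E|Z|^p$ if $p>2$. In the second case, $\|x+L_1\|_p>\sqrt{\mathrm{Var}(L_1)}\,\|Z\|_p$ for all $x\in\R$.
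\item[(b)] If $L$ has no Gaussian component, then $R_p$ is a continuous bijection from $(0,\infty)$ onto $(0,\E|Z|^p)$ if $p<2$, and onto $(\E|Z|^p,\infty)$ if $p>2$.
\end{enumerate}
\end{cor}

\begin{rmk}
Suppose log prices follow a process in $\CM$. By Theorem~\ref{thm:main}(a), multiplying the mean absolute daily return by $\sqrt n$ always underestimates the mean absolute return over $n>1$ days, whatever the drift and skewness. In particular, among integrable L\'evy processes with completely monotone jumps, the single equality $\E|L_2|=\sqrt2\,\E|L_1|$ forces $L_1$ to be Gaussian. This contrasts with the example of \cite{Lara}.
\end{rmk}

\subsection{Sharpness}

The next theorem shows that $p=0$ is the exact lower end of the range in Theorem~\ref{thm:main}. It also shows that complete monotonicity cannot be replaced with monotonicity of the L\'evy density, or with self-decomposability.

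\begin{thm}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every $p\in(-1,0)$, there is a centered $L\in\CM$, with all moments finite, such that $\|L_t\|_p/\sqrt t$ exceeds its limit at infinity for all large $t$. Hence it is not nondecreasing.
\item[(b)] For every $p\in(0,5/8)$, the same holds for the centered self-decomposable process with L\'evy density $z^{-1}\mathbf 1_{(0,1)}(z)$ and a sufficiently small nonzero Gaussian component.
\item[(c)] For the compensated Poisson process and every $p\in(0,2)\cup(2,3)$, the function $\|L_t\|_p/\sqrt t$ is not monotone on any half-line $(t_0,\infty)$.
\end{enumerate}
\end{thm}

\section{Modified Method of Moments with Skewness}\label{sec3}

\subsection{Known asymmetry}

For the VG distribution \eqref{eq:VG}, the ratio $R_p$ depends only on $a$ and $c^2/b$. By Example~\ref{exm:VG} and Corollary~\ref{cor:range}, if $c^2/b$ is known, then $R_p$ determines $a$, for every positive $p\ne2$. Moreover, the set of possible values of $R_p$ does not depend on $c^2/b$. For $p=1$, it is always the interval $(0,\sqrt{2/\pi})$ found in \cite{FGS} for $c=0$.

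\subsection{General case}

When all four parameters are unknown, the classic method of moments matches the mean, the variance, the skewness
\begin{equation}\label{eq:S}
S:=\frac{\E(X-\E X)^3}{V^{3/2}}=\frac{2(\alpha^3-\beta^3)}{\sqrt a\,(\alpha^2+\beta^2)^{3/2}},
\end{equation}
and the kurtosis $R_4$; see \cite[Section 3.1]{Survey}. Let us replace $R_4$ with $R_p$. At a fixed $S\ne0$, a larger $a$ has to be offset by a greater asymmetry, and the two changes may move $R_p$ in opposite directions. As a result, not every exponent works.

For $S\ne0$, let $g_p(S)$ be the ratio \eqref{eq:ratio} for the distribution $\Gamma(4/S^2,1)$, which has skewness $|S|$. Let $g_p(0):=\E|Z|^p$.

\begin{thm}\label{thm:VG}
Let $p>0$.
\begin{enumerate}
\item[(a)] If $p\le1$ or $p\ge3$, then the mapping $(a,b,c,m)\mapsto(\E X,V,S,R_p)$ is one-to-one. Its image consists of all quadruples with $V>0$ and
$$
0<R_p<g_p(S)\quad\mbox{if } p\le1,\qquad\qquad R_p>g_p(S)\quad\mbox{if } p\ge3.
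$$
\item[(b)] If $1<p<3$, then for every sufficiently large $|S|$, there are two different VG distributions with skewness $S$ and with the same mean, variance and $R_p$.
\end{enumerate}
\end{thm}

\begin{exm}
For $G\sim\Gamma(k,1)$, we have $\E|G-k|=2k^ke^{-k}/\Gamma(k)$. Thus, for $p=1$ and $S\ne0$, the moment equations have a solution if and only if
$$
0<R_1<\frac{2k^{k-1/2}e^{-k}}{\Gamma(k)},\qquad k=\frac4{S^2}.
$$
For $|S|=2$, the upper bound is $2/e\approx0.736$, compared with $\sqrt{2/\pi}\approx0.798$ for $S=0$.
\end{exm}

\begin{rmk}
In case (a), the mapping is continuous and one-to-one on an open subset of $\R^4$. By invariance of domain, its image is open and its inverse is continuous. The empirical versions of $\E X,V,S,R_p$ converge almost surely. Hence the corresponding moment estimators exist for all large samples and are strongly consistent.
\end{rmk}

\section{Conclusion and Further Research}\label{sec4}

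The monotonicity behind the modified method of moments needs neither symmetry nor an explicit formula. It holds for all positive exponents $p\ne2$ and all L\'evy processes with completely monotone jumps and enough moments. Once the asymmetry of a VG distribution has to be inferred from its skewness, exactly the exponents $1<p<3$ become unusable.

We leave two questions open. First, is $\|L_t\|_p/\sqrt t$ nonincreasing for {\it every} centered L\'evy process with finite moment of order $p\ge3$? By Theorem~\ref{thm:sharp}(c), the bound $3$ could not be lowered. Second, Theorem~\ref{thm:VG} concerns identification only, and part (b) concerns large skewness. It would be useful to know, for each $p\in(1,3)$, the smallest skewness at which uniqueness is lost.

\appendix

\section{Proofs}\label{appendix}

\noindent\emph{Proof of Lemma~\ref{lem:spine}.} {\it Step 1.} We have
$$
q=(yr+\sin\theta)^2+\cos^2\theta=(1+yr\sin\theta)^2+y^2r^2\cos^2\theta.
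$$
Therefore,
\begin{equation}\label{eq:w}
|w|\ge\max(1,|y|r)\cos\theta,\qquad \Big|\frac\xi w\Big|\le\frac{1+r}{(1+|y|)\cos\theta}.
\end{equation}
Since $(\xi^2/w)'=\xi/w+\xi/w^2$, it follows from \eqref{eq:f} that $f$ is holomorphic on $\mathbb H$ and admissible.

\smallskip

{\it Step 2.} A direct computation gives $\Im(\xi^2/w)=r\cos\theta\,(2r\sin\theta+yr^2)/q$. Thus
\begin{equation}\label{eq:h}
h(r,\theta):=\frac{\Im F(re^{i\theta})}{r\cos\theta}=\lambda\tan\theta-\gamma-x+\int_\R\frac{2r\sin\theta+yr^2}{q}\,\mu(\dd y).
\end{equation}
The derivative of the integrand in $\theta$ is $2r\cos\theta/q^2>0$. Hence $\partial_\theta h>0$, and $h\to\pm\infty$ as $\theta\to\pm\pi/2$. So $h(r,\cdot)$ has a unique zero $\vartheta(r)$, which is smooth in $r$ by the implicit function theorem. Put $\zeta(r):=re^{i\vartheta(r)}$ and $W:=\zeta F'(\zeta)$. At the point $\zeta(r)$,
$$
\Re W=\partial_\theta\Im F=r\cos\vartheta\cdot\partial_\theta h>0.
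$$
The chain rule gives $ru'(r)/W=1+ir\vartheta'(r)$. Taking real parts, we get $ru'(r)\Re(1/W)=1$. Therefore $u'>0$.

\smallskip

{\it Step 3.} Let $J_r$ be the arc of the circle $|\xi|=r$ in $\mathbb H$ from $r$ to $\zeta(r)$. Since $\xi/w=(1/\xi-iy)^{-1}$ has positive real part, we have $\Re(F(\xi)/\xi)\ge\lambda$, that is,
$$
\cos\theta\cdot\Re F+\sin\theta\cdot\Im F\ge\lambda r.
$$
On $J_r$, the angle $\theta$ lies between $0$ and $\vartheta(r)$. As $h$ increases in $\theta$, this gives $\sin\theta\cdot\Im F\le0$. Hence
\begin{equation}\label{eq:arc}
\Re F\ge\lambda r/\cos\theta\quad\mbox{on } J_r.
\end{equation}
For $r\ge1$ and $s:=r/\cos\theta\ge r$, the bounds \eqref{eq:growth} and \eqref{eq:arc} show that $r|P'e^{-F}|$ and $|Pe^{-F}|$ are at most $2Cs^2e^{-\lambda s}$ on $J_r$. Consequently,
\begin{equation}\label{eq:vanish}
\int_{J_r}P'e^{-F}\,\dd\xi\to0\qquad\mbox{and}\qquad P(\zeta(r))e^{-u(r)}\to0
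\end{equation}
as $r\to\infty$. As $r\to0$ with $\theta$ fixed, \eqref{eq:w} and dominated convergence give $h(r,\theta)\to\lambda\tan\theta-\gamma-x$. By monotonicity in $\theta$, we get $\vartheta(r)\to\arctan((\gamma+x)/\lambda)$. So $\cos\theta$ stays bounded away from zero on $J_r$, and \eqref{eq:vanish} also holds as $r\to0$.

By Cauchy's theorem and \eqref{eq:vanish}, the left-hand side of \eqref{eq:contour} equals the improper integral $\int_0^\infty(P\circ\zeta)'(r)e^{-u(r)}\dd r$. We integrate by parts; the boundary terms vanish by \eqref{eq:vanish}. The resulting integral converges absolutely, because $|P(\zeta)|\le C(u/\lambda)(1+u/\lambda)$ by \eqref{eq:growth} and \eqref{eq:arc}. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Lemma~\ref{lem:identity}.} We take the integral in \eqref{eq:P} along the segment from $0$ to $\xi$. Admissibility of $P$ follows from that of $f$, and \eqref{eq:w} allows us to interchange this integral with the one over $\mu$. We compute the contributions to $\Re P+\tan\theta\cdot\Im F$ separately.

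The linear terms of $P$ and $F$ are $(x^2/\lambda+i(x-\gamma))\xi$ and $(\lambda-i(x+\gamma))\xi$. They contribute
$$
\frac{x^2}\lambda r\cos\theta-(x-\gamma)r\sin\theta+\lambda r\sin\theta\tan\theta-(x+\gamma)r\sin\theta=\frac{r\cos\theta}\lambda(\lambda\tan\theta-x)^2.
$$
The point $y=0$ adds $\mu(\{0\})\xi^2$ to $F$ and nothing to $P$. It contributes $2\mu(\{0\})r^2\sin^2\theta$.

For $y\ne0$, we have
$$
\frac{\xi^2}w=\frac{2-w-w^{-1}}{y^2},\qquad \int_0^\xi\frac{z\,\dd z}{1-iyz}=\frac{\ln w+1-w}{y^2}.
$$
So the integrands of $P$ and $F$ with respect to $y^{-2}\mu(\dd y)$ are $2\ln w-w+w^{-1}$ and $2-w-w^{-1}$. Since $\Re w=1+yr\sin\theta$ and $\Im w=-yr\cos\theta$,
\begin{align*}
\Re(2\ln w-w+w^{-1})&=\ln q-(1-q^{-1})(1+yr\sin\theta),\\
\tan\theta\cdot\Im(2-w-w^{-1})&=(1-q^{-1})\,yr\sin\theta.
\end{align*}
The sum is $\ln q+q^{-1}-1$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:log}.} Denote the expectation by $\Phi(t)$. For $t_0>0$, the process $(L_{t_0t}/\sqrt{t_0})_{t\ge0}$ is again in $\CM$. Using it in place of $L$, and $x/\sqrt{t_0}$ in place of $x$, we see that it suffices to prove $\Phi'(1)>-x^2/\lambda^2$. From the formula
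$$
\ln\Big(1+\frac{z^2}{\lambda^2}\Big)=2\int_0^\infty(1-\cos z\xi)\,e^{-\lambda\xi}\,\frac{\dd\xi}\xi,
$$
we obtain
$$
\Phi(t)=2\Re\int_0^\infty\Big(1-\exp\big[-tf(\xi/\sqrt t)+ix\xi/\sqrt t\,\big]\Big)e^{-\lambda\xi}\,\frac{\dd\xi}\xi.
$$
Since $f$ is admissible and $\Re f\ge0$ on the real line, we may differentiate under the integral sign. With $P$ from \eqref{eq:P},
\begin{equation}\label{eq:Phi}
\Phi'(1)=\Re\int_0^\infty\Big(\frac{2f(\xi)}\xi-f'(\xi)+ix\Big)e^{-F(\xi)}\,\dd\xi=\Re\int_0^\infty P'e^{-F}\,\dd\xi-\frac{x^2}\lambda\Re\int_0^\infty e^{-F}\,\dd\xi.
\end{equation}
For $\xi>0$ we have $|e^{-F(\xi)}|\le e^{-\lambda\xi}$, so the subtracted term is at most $x^2/\lambda^2$.

Next, $\ln q+q^{-1}-1\ge0$, with equality only at $q=1$. By Lemma~\ref{lem:identity}, $\Re P(\zeta(r))\ge0$ for all $r$. This inequality is strict for large $r$, because $q>1$ for $|y|>2/r$ and $\mu(\R\setminus\{0\})>0$. By Lemma~\ref{lem:spine}, the first term on the right of \eqref{eq:Phi} is strictly positive. \hfill$\Box$

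\vspace{3mm}

\noindent\emph{Proof of Lemma~\ref{lem:dynkin}.} Let $g\in C^2$ have compact support. For $y\ne0$, two integrations by parts give
$$
\int_{\{z:\,yz>0\}}\big[g(x+z)-g(x)-zg'(x)\big]\,|y|^{-3}e^{-z/y}\,\dd z=\E g''(x+y\mathcal E).
$$
So the generator of $L$ maps $g$ to $\int_\R\E g''(\cdot+y\mathcal E)\,\mu(\dd y)$. Apply Dynkin's formula to $g_n(z)=|z|^p\chi(z/n)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. Uniformly in $n$, we have $|g_n(z)|\le C|z|^p$ and $|g_n''(z)|\le C|z|^{p-2}$. By \cite[Theorem 25.3]{Sato}, the condition $\E|L_1|^p<\infty$ is equivalent to $\int_{|z|>1}|z|^p\nu(z)\,\dd z<\infty$, which gives $\int(1+|y|^{p-2})\mu(\dd y)<\infty$. Also, $\E|L_s|^p\le\E|L_t|^p<\infty$ for $s\le t$. We let $n\to\infty$ by dominated convergence. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:main}.} (a) For $0<p<2$, scaling shows that $\int_0^\infty\ln(1+z^2/\lambda^2)\lambda^{p-1}\dd\lambda$ is a finite positive multiple of $|z|^p$. Substitute $z=L_t/\sqrt t$, take expectations, and apply Theorem~\ref{thm:log} with $x=0$. For $p=0$, note that $\E\ln(\lambda^2+L_t^2/t)$ increases in $t$, and let $\lambda\downarrow0$ by monotone convergence.

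(b) Let $V=\mathrm{Var}(L_1)$, $Y_t:=(x+L_t)/\sqrt t$ and $M_p(t,x):=\E|Y_t|^p$. Since $M_2(t,x)=V+x^2/t$, Theorem~\ref{thm:log} says that
$$
\E\Big[\frac{Y_t^2}{\lambda^2}-\ln\Big(1+\frac{Y_t^2}{\lambda^2}\Big)\Big]
$$
strictly decreases in $t$. For $2<p<4$, the integral $\int_0^\infty[z^2/\lambda^2-\ln(1+z^2/\lambda^2)]\lambda^{p-1}\dd\lambda$ has a nonnegative integrand and is a finite positive multiple of $|z|^p$. This proves (b) for $2<p<4$.

For $p\ge4$, substitute $s=tv$ in Lemma~\ref{lem:dynkin}:
\begin{equation}\label{eq:induction}
M_p(t,x)=\frac{|x|^p}{t^{p/2}}+p(p-1)\int_0^1\!\int_\R v^{p/2-1}\,\E M_{p-2}(tv,x+y\mathcal E)\,\mu(\dd y)\,\dd v.
\end{equation}
The function $M_2(\cdot,z)$ is constant for $z=0$ and strictly decreasing otherwise. For $y\ne0$, we have $x+y\mathcal E\ne0$ almost surely. So \eqref{eq:induction} gives (b) for $p=4$. It also shows that (b) for $p-2$ implies (b) for $p$. Induction from the interval $(2,4]$ completes the proof. \hfill$\Box$

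\vspace{3mm}

\noindent\emph{Proof of Corollary~\ref{cor:range}.} We may assume that $L_1$ has mean $0$ and variance $1$.

(a) For i.i.d.\ variables with a finite moment of order $\max(p,2)$, the absolute moment of order $p$ converges in the central limit theorem \cite{vonBahr}. So $\E|x+L_n|^p/n^{p/2}\to\E|Z|^p$ along the integers, for every $x$. Now apply Theorem~\ref{thm:main}.

(b) Continuity of $R_p$ follows from stochastic continuity, Doob's maximal inequality and dominated convergence. The measure $\mu$ is finite and $\mu(\{0\})=0$, so $f(\xi)=o(\xi^2)$ as $\xi\to\pm\infty$. Hence $L_t/\sqrt t\to0$ in probability as $t\to0$. Its second moment equals $1$, so $R_p(0+)=0$ for $p<2$ by uniform integrability. For $p>2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
R_1^{\,p-2}R_p\ge1,
\end{equation}
and therefore $R_p(0+)=\infty$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:sharp}.} {\it Step 1.} We begin with a standard Edgeworth expansion. Let $L$ be any centered L\'evy process with $\mathrm{Var}(L_1)=1$ and all moments finite. Write its exponent as $f(\xi)=\xi^2k(\xi)$. By Taylor's formula with integral remainder in the L\'evy--Khintchine representation, $k$ is the Fourier transform of a finite measure with all moments finite. So $k$ has bounded derivatives of all orders, $k(-\xi)=\overline{k(\xi)}$, and
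$$
k(\xi)=\frac12+\frac{i\kappa_3\xi}6-\frac{\kappa_4\xi^2}{24}+O(|\xi|^3).
$$
The characteristic function of $L_t/\sqrt t$ is $\varphi_t(\eta)=\exp(-\eta^2k(\varepsilon\eta))$ with $\varepsilon=t^{-1/2}$, and its real part is even in $\varepsilon$. Suppose that $\Re k\ge k_0>0$ on $(-T,T)$, where $0<T\le\infty$. Taylor's formula in $\varepsilon$ gives, uniformly for $|\eta|<T\sqrt t$,
\begin{equation}\label{eq:edgeworth-cf}
\Re\varphi_t(\eta)=e^{-\eta^2/2}\Big(1+\frac{\kappa_4\eta^4}{24t}-\frac{\kappa_3^2\eta^6}{72t}\Big)+O\big(t^{-2}(\eta^6+\eta^{12})e^{-k_0\eta^2}\big).
\end{equation}
Let $C_p:=\frac2\pi\Gamma(p+1)\sin\frac{\pi p}2$. For $p\in(0,2)\cup(2,4)$, the classical Fourier formulas for absolute moments (see \cite{Haagerup}) give
\begin{equation}\label{eq:fourier}
R_p(t)-\E|Z|^p=C_p\int_0^\infty\big(e^{-\eta^2/2}-\Re\varphi_t(\eta)\big)\,\eta^{-p-1}\,\dd\eta,
\end{equation}
where $R_p(t)=\E|L_t|^p/t^{p/2}$. If $L$ has a Gaussian component, then $L_t$ has a Schwartz density, and \eqref{eq:fourier} also holds for $p\in(-1,0)$ by Parseval's identity. For all these $p$, the gamma integral gives
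$$
C_p\int_0^\infty\eta^{3-p}e^{-\eta^2/2}\dd\eta=-p(p-2)\E|Z|^p,\qquad C_p\int_0^\infty\eta^{5-p}e^{-\eta^2/2}\dd\eta=p(p-2)(p-4)\E|Z|^p.
$$
Inserting \eqref{eq:edgeworth-cf} into \eqref{eq:fourier}, we obtain, as $t\to\infty$,
\begin{equation}\label{eq:edgeworth}
R_p(t)=\E|Z|^p\Big(1+\frac{p(p-2)\big(3\kappa_4-(4-p)\kappa_3^2\big)}{72t}\Big)-C_p\int_{T\sqrt t}^\infty\frac{\Re\varphi_t(\eta)}{\eta^{p+1}}\,\dd\eta+O(t^{-2}).
\end{equation}

\smallskip

{\it Step 2.} If $L$ has a Gaussian component, we can take $T=\infty$, and the integral in \eqref{eq:edgeworth} is absent. Raise \eqref{eq:edgeworth} to the power $1/p$. For $p<2$, we see that $\|L_t\|_p/\sqrt t$ exceeds its limit for large $t$ whenever
$$
\frac{\kappa_2\kappa_4}{\kappa_3^2}<\frac{4-p}3.
$$
In this form, the condition does not depend on the normalization of the variance. Let $s>0$ be the variance of the Gaussian component. For the L\'evy density $e^{-z}\mathbf 1_{(0,\infty)}(z)$, the left-hand side equals $4/3+2s/3$. For $z^{-1}\mathbf 1_{(0,1)}(z)$, it equals $9/8+9s/4$. Taking $s$ small, we get (a) and (b).

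\smallskip

{\it Step 3.} For the compensated Poisson process with rate $1$, we have $\Re k(\xi)=(1-\cos\xi)/\xi^2$. So we take $T=\pi$ and $k_0=2/\pi^2$. For integer $j$, we have $\varphi_t(2\pi j\sqrt t+v)=e^{-2\pi ijt}\varphi_t(v)$. Therefore,
\begin{align*}
t^{(p+1)/2}\int_{\pi\sqrt t}^\infty\frac{\Re\varphi_t(\eta)}{\eta^{p+1}}\,\dd\eta&=\Re\sum_{j\ge1}e^{-2\pi ijt}\int_{|v|<\pi\sqrt t}\frac{\varphi_t(v)\,\dd v}{(2\pi j+v/\sqrt t)^{p+1}}=U(t)+o(1),\\
U(t)&:=\sqrt{2\pi}\sum_{j\ge1}\frac{\cos(2\pi jt)}{(2\pi j)^{p+1}}.
\end{align*}
Here we used dominated convergence with the bound $e^{-k_0v^2}(\pi j)^{-p-1}$. The function $U$ has period $1$, and $\Delta:=U(0)-U(1/2)>0$. The term of order $1/t$ in \eqref{eq:edgeworth} changes by $O(t^{-2})$ over an interval of length $1$, and $(p+1)/2<2$. So for integer $n\to\infty$,
$$
R_p(n+\tfrac12)-R_p(n)\sim C_p\Delta\,n^{-(p+1)/2},\qquad R_p(n+1)-R_p(n+\tfrac12)\sim-C_p\Delta\,n^{-(p+1)/2}.
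$$
As $C_p\ne0$, these differences have opposite signs. This proves (c). \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:VG}.} The mean and variance fix location and scale, so only $S$ and $R_p$ matter. If $S=0$, then $\alpha=\beta$, and the claims of (a) follow from Corollary~\ref{cor:range}. By reflection, we may assume $S>0$, that is, $\alpha>\beta$. Up to scale, $\alpha=\cos\tau$ and $\beta=\sin\tau$ with $0<\tau<\pi/4$. By \eqref{eq:S}, the distributions with skewness $S$ form the curve
\begin{equation}\label{eq:curve}
a=a(\tau)=4S^{-2}(\cos^3\tau-\sin^3\tau)^2,\qquad 0<\tau<\pi/4,
\end{equation}
along which $a$ strictly decreases from $4/S^2$ to $0$.

\smallskip

{\it Step 1. Uniqueness for $p\le1$.} By Corollary~\ref{cor:range}, $R_p$ strictly increases in $a$ for fixed $\tau$. We show that it strictly decreases in $\tau$ for fixed $a$. It then strictly decreases along \eqref{eq:curve}.

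Put $\delta:=\alpha-\beta>0$ and $D(\xi):=(1-i\alpha\xi)(1+i\beta\xi)$. The variable $X-\E X$ has variance $a$ and characteristic function $e^{-af}$, where
$$
f(\xi)=\ln(1-i\alpha\xi)+\ln(1+i\beta\xi)+i\delta\xi.
$$
Direct computation, using $\alpha^2+\beta^2=1$, gives
\begin{equation}\label{eq:VGder}
f'(\xi)=\frac{\xi(1+i\alpha\beta\delta\xi)}{D(\xi)},\qquad \partial_\tau f(\xi)=-\frac{i\alpha\beta(\alpha+\beta)\xi^3}{D(\xi)},\qquad |e^{-af(\xi)}|=\frac{e^{a\delta r\sin\theta}}{|D(\xi)|^{a}}.
\end{equation}
In the Fourier formula $a^{p/2}R_p=C_p\Re\int_0^\infty(1-e^{-af(\xi)})\xi^{-p-1}\dd\xi$, we can rotate the path to the ray $\Lambda=\{\theta=-\pi/4\}$. Indeed, $f=O(r^2)$ near zero, and $e^{-af}$ is bounded for $-\pi/4\le\theta\le0$. On $\Lambda$, the function $e^{-af}$ decays exponentially, locally uniformly in $\tau$. So we can differentiate:
\begin{equation}\label{eq:I}
a^{p/2}\,\partial_\tau R_p=-C_p\,a\alpha\beta(\alpha+\beta)\Re I,\qquad I:=\int_\Lambda\frac{i\xi^{2-p}}{D(\xi)}e^{-af(\xi)}\,\dd\xi.
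\end{equation}

We now move $\Lambda$ to the spine of $f$. By \eqref{eq:VGmu}, formula \eqref{eq:h} with $\lambda=\gamma=x=0$ becomes
$$
h(r,\theta)=\int_{-\beta}^\alpha\mathrm{sgn}(y)\,(1-q^{-1})\,\dd y,
$$
and again $\partial_\theta h>0$. At $\theta=0$, we have $h=\int_\beta^\alpha(1-(1+y^2r^2)^{-1})\,\dd y>0$. As $\theta\downarrow-\pi/2$, the integrand decreases to $\mathrm{sgn}(y)(1-(1-yr)^{-2})$. If $\alpha r\le2$, this limit is negative almost everywhere on $[-\beta,\alpha]$; if $\alpha r>2$, its integral is $-\infty$. Hence $h(r,\cdot)$ has a unique zero $\vartheta(r)$, and $-\pi/2<\vartheta(r)<0$. Exactly as in Step 2 of the proof of Lemma~\ref{lem:spine}, the curve $\zeta(r)=re^{i\vartheta(r)}$ is smooth, and $u(r)=f(\zeta(r))$ is real, with $u'>0$.

Consider the arc of radius $r$ joining $\Lambda$ to $\zeta(r)$. Its contribution to the integral in \eqref{eq:I} is $O(r^{3-p})$ as $r\to0$. By \eqref{eq:VGder}, as $r\to\infty$ it is at most a constant times
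$$
r^{1-p-2a}\int_{-\pi/2}^0e^{a\delta r\sin\theta}\,\dd\theta=O(r^{-p-2a}).
$$
Cauchy's theorem and the relation $f'(\zeta)\zeta'=u'$ now give
$$
I=\int_0^\infty\frac{e^{-au(r)}u'(r)}{\alpha\beta\delta\,\zeta(r)^p-i\zeta(r)^{p-1}}\,\dd r,
$$
as an improper integral. The real part of the denominator is
$$
\alpha\beta\delta\,r^p\cos(p\vartheta)+r^{p-1}\sin((p-1)\vartheta),
$$
which is positive because $0<p\le1$ and $-\pi/2<\vartheta<0$. Thus $\Re I>0$. Since $C_p>0$, we conclude from \eqref{eq:I} that $\partial_\tau R_p<0$.

\smallskip

{\it Step 2. Uniqueness for $p\ge3$.} Here we interpolate between L\'evy measures, in the manner of Pinelis \cite{Pinelis}, and use the cut criterion of Karlin and Novikoff \cite{KN}. Take two different centered VG distributions with the same variance and skewness. Let $\mu_0\ne\mu_1$ be their measures \eqref{eq:VGmu}, with parameters $(a_j,\alpha_j,\beta_j)$ labeled so that $a_1\ge a_0$. The signed measure $\mu_1-\mu_0$ is nonnegative on $K:=[-\beta_1,\alpha_1]$ and nonpositive outside $K$. It annihilates affine functions, because the second and third cumulants agree.

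Let $L^{(0)},L^{(1)}$ be independent L\'evy processes with these distributions at time $1$, and let $Y_s:=L^{(0)}_{1-s}+L^{(1)}_s$. By Lemma~\ref{lem:dynkin}, the function $\E|L^{(0)}_{s_0}+L^{(1)}_{s_1}|^p$ has continuous partial derivatives in $s_0$ and $s_1$, and for $0<s<1$,
$$
\frac{\dd}{\dd s}\E|Y_s|^p=p(p-1)\int_\R\psi_s(y)\,(\mu_1-\mu_0)(\dd y),\qquad \psi_s(y):=\E|Y_s+y\mathcal E|^{p-2}.
$$
The function $\psi_s$ is strictly convex; for $p=3$ this uses that the support of $Y_s$ is $\R$. Subtract from $\psi_s$ the affine function that agrees with it at the endpoints of $K$. The difference is negative inside $K$ and positive outside. So the derivative is strictly negative, and the two distributions have different values of $R_p$.

\smallskip

{\it Step 3. The image.} The ratio $R_p$ is continuous in $(a,\tau)\in(0,\infty)\times[0,\pi/4]$, since the distributions are weakly continuous and their moments of each order are locally bounded. For $p\le1$ or $p\ge3$, it is one-to-one along \eqref{eq:curve}, so its range there is the open interval between its limits at the two ends. As $\tau\to0$, it tends to $g_p(S)$. As $\tau\to\pi/4$, we have $a\to0$. From \eqref{eq:VGmu}, $\E|X-\E X|\le2a(\alpha+\beta)$, so $R_1\le2\sqrt{2a}\to0$. Hence $R_p\le R_1^p\to0$ for $p\le1$, and $R_p\to\infty$ for $p\ge3$ by \eqref{eq:holder}. This completes the proof of (a).

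\smallskip

{\it Step 4. Non-uniqueness for $1<p<3$.} The case $p=2$ is trivial, as $R_2=1$. For the other exponents, rescale to $\alpha=1$ and $\beta=\rho\in(0,1)$. We have
$$
G_1-\rho G_2=(G_1+G_2)\big(B-\rho(1-B)\big),
$$
where $B\sim\mathrm{Beta}(a,a)$ is independent of $G_1+G_2\sim\Gamma(2a,1)$. As $a\to0$, the variable $B$ converges weakly to the uniform distribution on $\{0,1\}$. Therefore,
$$
\E|G_1-\rho G_2|^p=\frac{\Gamma(2a+p)}{\Gamma(2a)}\,\E|B-\rho(1-B)|^p\sim a\,\Gamma(p)(1+\rho^p).
$$
Centering changes the $L^p$ norm by at most $a$, which is $o(a^{1/p})$ because $p>1$. So the same asymptotic formula holds for $\E|X-\E X|^p$. By \eqref{eq:S}, $a=4S^{-2}(1-\rho^3)^2(1+\rho^2)^{-3}$, and $V=a(1+\rho^2)$. Thus, for fixed $\rho$ and $S\to\infty$,
$$
R_p\sim\Gamma(p)\Big(\frac2S\Big)^{2-p}H(\rho),\qquad H(\rho):=(1+\rho^p)(1-\rho^3)^{2-p}(1+\rho^2)^{p-3}.
$$
If $1<p<2$, then $H(\rho)=1+\rho^p+O(\rho^2)$ near zero, while $H(1-)=0$. If $2<p<3$, then $H(\rho)=1-(3-p)\rho^2+o(\rho^2)$ near zero, while $H(1-)=\infty$. In either case, there are $0<\rho_1<\rho_2<\rho_3<1$ such that $H(\rho_2)$ is strictly above, or strictly below, both $H(\rho_1)$ and $H(\rho_3)$. For all sufficiently large $S$, the same is true of $R_p$, viewed as a function of $\rho$ at skewness $S$. This function is continuous, so it takes some value twice. This proves (b). \hfill$\Box$

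\end{document}
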